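# Separable Control Lyapunov Functions Attain the Optimal Gain up to a Factor Six for Constrained Positive Systems on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive systems in incidence form with linear cost, optimal routing separates over the vertices. Bounds on storage and flows destroy this property. We show that separability survives up to a universal constant when performance is measured by the gain, the worst-case ratio of infinite-horizon cost to initial holding cost. Suppose that every vertex can reach the goal and that holding costs and capacities are positive. Then some sum of convex functions of single states is a control Lyapunov function on the whole constraint set, with gain at most six times the optimum over all controllers. As a terminal cost, it passes this guarantee to model predictive control with horizon one and no terminal set. For integer costs it is computed by a linear program of pseudo-polynomial size. Linear Lyapunov functions and linear feedback can lose a factor $n/3$ on $n$ vertices. Finally, a static feedback without any communication attains the optimal gain up to a factor $10\sqrt\kappa$, where $\kappa$ is the ratio of the largest to the smallest holding cost. The order $\sqrt\kappa$ is best possible.

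## I. Introduction

We study how much of the scalability of positive systems remains when a routing network has finite buffers and finite edge capacities.

Without capacities, the value function is linear and each vertex acts on its own state [2], [3]. Schurig, Ohlin, Rantzer, Tegling and Findeisen [1] added capacities and analysed model predictive control (MPC) without terminal conditions. Their guarantees rest on one number, a gain $\gamma$ with $V_\infty(x)\le\gamma s^\top x$, and require a horizon of order $\gamma\ln\gamma$. They obtain $\gamma$ by scaling down the unconstrained linear feedback and solving a geometric program. They do not compare it with the optimal gain $\gamma_{\rm opt}$, and they propose as future work to give up some performance in return for a linear program.

We prove that linear designs can be arbitrarily conservative, whereas designs that are nonlinear but *separable* lose only a constant factor.

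- There is always a control Lyapunov function $\Phi(x)=\sum_i\Phi_i(x_i)$ with $V_\infty(x)\le\Phi(x)\le 6\gamma_{\rm opt}s^\top x$ (Theorem 1). The constant does not depend on the graph, the costs or the capacities. One-step MPC then suffices (Proposition 1), and for integer costs $\Phi$ comes from a linear program (Proposition 3).
- The one-step problem still couples the vertices. If each vertex may use only its own current state, the worst-case loss is of order exactly $\sqrt\kappa$, where $\kappa=\max_i s_i/\min_i s_i$ (Theorem 2). For equal holding costs it is at most ten.

These factors compare worst-case gains, as in the design problem of [1]. They are not cost ratios for each individual initial state.

The enabling observation is that the Bellman inequality for $\Phi$ is linear in the convex conjugates of the $\Phi_i$. If it had no solution of small gain, finitely many price vectors would witness this. The incidence structure lets us sort these vectors, and a moving average then turns them into a bottleneck that no controller could clear with gain $\gamma_{\rm opt}$.

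Separable Lyapunov functions have been constructed for monotone systems [5], and sufficient conditions for separable control Lyapunov functions are given in [6]. These results concern existence. In revenue management, separable functions give tractable relaxations of the Bellman equation [7], which bound the value from the opposite side to ours. Separable potentials also underlie backpressure routing [8], [9], and monotone distributed routing is throughput optimal [10]. We know of no earlier bound on the conservatism of separable control Lyapunov functions that is uniform over capacitated networks.

The closest design methods are those of [1] and of Arneson and Langbort [11], both restricted to linear closed loops. Jafari and Savla [12] obtain exactly optimal one-hop feedback for traffic networks with fixed split ratios, no merges and monotone cost weights.

Several tools are borrowed. Conjugate Lyapunov functions appear in [13]. The sorting step is the standard rearrangement argument for submodular functions; see [14]. The layered graph in Proposition 3 follows Ishikawa [15]. Lemma 5 is a variant of Klinz's feasibility criterion for transshipments over time, presented in [16], and its conversion into a static flow adapts the averaging of Fleischer and Skutella [17].

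*Notation:* Inequalities between vectors and the positive part $(\cdot)_+$ are taken entry by entry. We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector and $|\cdot|$ for Lebesgue measure.

## II. Problem Setup

We use the model of [1]. A directed graph has vertices $\mathcal V=\{1,\dots,n\}$, an additional goal vertex $g$, and a set $\mathcal E$ of $m$ edges, none of which leaves $g$. Throughout, every vertex has a path to $g$. Vertex $i$ stores the amount $x_i$ and sends $u_{ij}$ along the edge $(i,j)$. Commodity that reaches $g$ is removed. With $B$ the incidence matrix without the row of $g$,

$$x(t+1)=x(t)+Bu(t).$$

Given capacities $\bar x>0$ and $\bar u>0$, let

$$\mathbb X=\{x\mid 0\le x\le\bar x\},\qquad \mathbb U(x)=\Big\{u\ \Big|\ 0\le u\le\bar u,\ \sum\nolimits_j u_{ij}\le x_i\ \text{for all } i\Big\}.$$

The admissible control values at $x\in\mathbb X$ form the set $\mathbb U^1(x)=\{u\in\mathbb U(x)\mid x+Bu\in\mathbb X\}$, which contains $0$. A control sequence or a static feedback law is *admissible* if it uses only such values.

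**Example 1.** The network of [1] has $n=5$, $\bar x=\mathbf 1$ and holding costs $s=(10,5,1,3,2)^\top$. The edges $(1,2)$, $(1,4)$, $(1,5)$, $(2,3)$, $(2,4)$, $(2,5)$ have capacity $1/4$. The edges $(4,3)$, $(5,3)$, $(3,g)$ have capacity $1$. The edge costs are $r_{14}=r_{15}=5$ and $r_{ij}=1$ otherwise.

*Optimal Control Problem:* The stage cost is $\ell(x,u)=s^\top x+r^\top u$, with $s>0$ and $r\ge0$. Let $V_\infty(x)$ be the infimum of $\sum_{t\ge0}\ell(x(t),u(t))$ over admissible controls starting at $x$. Let $J^{\rm cl}_\infty(x,\mu)$ be the same sum under a feedback law $\mu$.

For a function $W$ on $\mathbb X$ define

$$\operatorname{gain}(W)=\sup_{x\in\mathbb X\setminus\{0\}}\frac{W(x)}{s^\top x},\qquad \gamma_{\rm opt}=\operatorname{gain}(V_\infty).$$

The gain of a feedback law is that of its closed-loop cost. No controller, even one that is centralised and has memory, has gain below $\gamma_{\rm opt}$. Clearly $\gamma_{\rm opt}\ge1$, and $\gamma_{\rm opt}<\infty$ by [1, Propositions 1 and 2].

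## III. Certifying Performance

Consider $\Phi(x)=\sum_i\Phi_i(x_i)$, where each $\Phi_i\colon[0,\bar x_i]\to\mathbb R$ is continuous, convex and nondecreasing, with $\Phi_i(0)=0$. We call $\Phi$ a separable control Lyapunov function, or *certificate*, if

$$\min_{u\in\mathbb U^1(x)}\{\ell(x,u)+\Phi(x+Bu)\}\le\Phi(x)\qquad\text{for all }x\in\mathbb X. \tag{1}$$

By convexity,

$$\operatorname{gain}(\Phi)=\max_i\frac{\Phi_i(\bar x_i)}{s_i\bar x_i}. \tag{2}$$

*Model Predictive Control:* Let $W_N(x)$ be the minimum of $\sum_{t<N}\ell(x(t),u(t))+\Phi(x(N))$ over admissible controls starting at $x$. Let $\mu_N(x)$ be the first value of any minimiser. For $N=1$ this is a single transportation problem with separable convex cost. The next statement is the usual terminal cost argument; cf. [4, Chapter 5].

**Proposition 1.** Let $\Phi$ be a certificate and $N\ge1$. Then $\mu_N$ is exponentially stabilising on $\mathbb X$, and

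$$V_\infty(x)\le J^{\rm cl}_\infty(x,\mu_N)\le\min\Big\{\Phi(x),\ \Big(1+\frac{\operatorname{gain}(\Phi)}{N+1}\Big)V_\infty(x)\Big\}.$$

*Proof.* By (1) and induction, $W_N\le W_{N-1}\le\dots\le W_0=\Phi$. Hence $W_N$ decreases by at least the stage cost at each closed-loop step. Since $s^\top x\le W_N(x)\le\operatorname{gain}(\Phi)s^\top x$, we obtain exponential stability and $J^{\rm cl}_\infty\le W_N\le\Phi$.

An admissible trajectory from $x$ with total cost $J$ has $s^\top x(k)\le J/(N+1)$ for some $k\le N$. Thus $W_N(x)\le W_k(x)\le J+\operatorname{gain}(\Phi)J/(N+1)$. Take the infimum over trajectories. ∎

The certificate of [1] is linear. This restriction is costly even if the routes may be chosen freely.

**Proposition 2.** For every $n$ there is a network with $s=\mathbf 1$ and $r=0$ on which every linear certificate and every admissible linear feedback has gain at least $n\gamma_{\rm opt}/3$.

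*Proof.* Take the path $1\to2\to\dots\to n\to g$ with $\bar x_i=2^i$. Give the edge leaving $i$ the capacity $\bar u_i=2^i/n$. The law $u_i=\min\{x_i,\bar u_i\}$ yields

$$x_i(t+1)\le\max\{x_i(t)-\bar u_i/2,\ \bar u_i/2\}.$$

It is therefore admissible, and after $2n$ steps every vertex forwards its entire content. The network is empty after $3n$ steps, so $\gamma_{\rm opt}\le3n$.

Let $w^\top x$ be a certificate and put $w_{n+1}=0$. At $x=\bar x_ie_i$, inequality (1) requires $(w_i-w_{i+1})\bar u_i\ge\bar x_i$. Summing gives $w_1\ge n^2$. Finally, the closed-loop cost of an admissible linear feedback with finite gain is itself a linear certificate. ∎

To search over all certificates, we pass to prices. A *price pair* is $(p,q)\in\mathbb R^n\times\mathbb R^n$ with $0\le p\le q$. With the convention $q_g=0$, let

$$C(p,q)=\sum_{(i,j)\in\mathcal E}\bar u_{ij}\,(p_i-q_j-r_{ij})_+ .$$

This function is convex and $C(0,0)=0$. For $x\in\mathbb X$ and $q\ge0$,

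$$\min_{u\in\mathbb U(x)}\{r^\top u+q^\top(x+Bu)\}=\max_{0\le p\le q}\{p^\top x-C(p,q)\}. \tag{3}$$

Indeed, on the left each vertex divides $x_i$ between holding, at unit cost $q_i$, and its edges, at unit costs $r_{ij}+q_j$. The right side is the dual linear program, in which a negative $p_i$ is never better than $p_i=0$.

**Lemma 1.** Let $\Psi_i(\beta)=\max_{0\le\xi\le\bar x_i}\{\beta\xi-\Phi_i(\xi)\}$. Then $\Phi$ is a certificate if and only if every price pair satisfies

$$\sum_i\big[\Psi_i(p_i+s_i)-\Psi_i(q_i)\big]\le C(p,q). \tag{4}$$

*Proof.* For $y\ge0$, the supremum of $q^\top y-\sum_i\Psi_i(q_i)$ over $q\ge0$ equals $\Phi(y)$ if $y\le\bar x$, and $+\infty$ otherwise. Insert this in (1), with $u$ now ranging over the compact convex set $\mathbb U(x)$. By the minimax theorem and (3), the left side of (1) equals

$$\sup_{0\le p\le q}\Big\{(p+s)^\top x-C(p,q)-\sum_i\Psi_i(q_i)\Big\}.$$

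Subtract $\Phi(x)$ and maximise over $x\in\mathbb X$ to obtain (4). ∎

## IV. Bounding the Gain of Separable Certificates

In this section and the next, $\gamma$ stands for $\gamma_{\rm opt}$. We first extract a static inequality from the bound $V_\infty(x)\le\gamma s^\top x$.

**Lemma 2.** Let $\tau$ be uniformly distributed on $[2\gamma,4\gamma]$. Every price pair satisfies

$$\sum_i s_i\bar x_i\,\Pr(q_i\ge\tau s_i)\ \le\ C(p,q)+\bar x^\top(q-p-s)_+ . \tag{5}$$

*Proof.* Denote the right side by $H$, and put

$$\nu=(q-p-s)_+,\qquad z=(q-4\gamma s)_+,\qquad a_t=\tfrac12\Big(1-\frac{t}{4\gamma}\Big)_+,\qquad \delta_t=a_t-a_{t+1}.$$

Then $0\le\delta_t\le1/(8\gamma)$, $\sum_{t\ge0}\delta_t=1/2$ and $\sum_{t\ge0}a_{t+1}\le\gamma$. We have $\delta_tq\le s/2+\delta_tz$ and $a_{t+1}(q-p)\le s/2+a_{t+1}\nu$. Adding these gives

$$a_tq\le s+\delta_tz+a_{t+1}\nu+a_{t+1}p .$$

Along any admissible trajectory, (3) gives $p^\top x(t)\le r^\top u(t)+q^\top x(t+1)+C(p,q)$. Using $0\le x(t)\le\bar x$ and $a_{t+1}\le 1$, we obtain

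$$a_tq^\top x(t)-a_{t+1}q^\top x(t+1)\le\ell(x(t),u(t))+\delta_tz^\top\bar x+a_{t+1}H.$$

Sum over $t$ and take the infimum over controls. For every initial state $x$,

$$\tfrac12q^\top x-\tfrac12z^\top\bar x\le V_\infty(x)+\gamma H\le\gamma s^\top x+\gamma H .$$

Choose $x_i=\bar x_i$ where $q_i\ge2\gamma s_i$, and $x_i=0$ elsewhere. Then $z^\top\bar x=z^\top x$, and so

$$\sum_{i:\,q_i\ge2\gamma s_i}s_i\bar x_i\,\frac{\min\{q_i/s_i,\,4\gamma\}-2\gamma}{2\gamma}\le H .$$

This is (5). ∎

The last term of (5) charges the full capacity of every buffer at which $q_i-p_i$ is large. Inequality (4) allows no such charge. We control it by averaging over a sorted family of price pairs.

For $f\ge0$ on $(0,\infty)$, let

$$(\mathcal Af)(\sigma)=\frac1\sigma\int_{\sigma/\mathrm e}^{\sigma}f(\omega)\,d\omega,\qquad \chi=\frac{\mathrm e}{\mathrm e-1}<1.582 .$$

The weights in this average sum to $1/\chi<1$. By Fubini's theorem,

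$$\int_0^\infty\mathcal Af=\int_0^\infty f. \tag{6}$$

The next lemma concerns a single vertex, so its quantities are scalar.

**Lemma 3.** Let $s,\tau>0$. Let $0\le p\le q$ be nonincreasing step functions on $(0,\infty)$ with finitely many values and bounded support. Define

$$G(\theta)=\int_0^\infty\big[(p(\omega)+s-\theta)_+-(q(\omega)-\theta)_+\big]\,d\omega,\qquad\theta\ge s .$$

Then

$$\min_{s\le\theta\le(\chi\tau+1)s}G(\theta)\ \le\ s\,\big|\{\sigma\mid\mathcal Aq(\sigma)\ge\tau s\}\big|-\int_0^\infty(\mathcal Aq-\mathcal Ap-s)_+\,d\sigma . \tag{7}$$

*Proof.* Let $y$ be the minimum on the left. Put

$$d=q-p,\qquad D(\omega)=\int_0^\omega d,\qquad \omega_0=|\{\omega\mid q(\omega)\ge\chi\tau s\}|.$$

For $\sigma<\omega_0$ we have $\mathcal Aq(\sigma)\ge\tau s$. The first term on the right of (7) is therefore at least $s\omega_0$. It remains to bound the integral in (7) by $M:=s\omega_0-y$.

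Fix $\omega>\omega_0$. Since $p(\omega)\le q(\omega)<\chi\tau s$, the value $\theta=p(\omega)+s$ is allowed in the minimum. As $p$ is nonincreasing,

$$y\le G(\theta)\le\int_0^\omega(p+s-\theta)-\int_0^\omega(q-\theta)=s\omega-D(\omega).$$

Thus $D(\omega)\le M+s(\omega-\omega_0)$ for $\omega>\omega_0$. Letting $\omega\downarrow\omega_0$ gives $0\le D(\omega_0)\le M$. Since $D$ is nondecreasing, $D(\omega)\le M+s\omega$ for all $\omega>0$.

Let $d_1$ equal $d$ where $D\le M$, and zero elsewhere. Then $\int_0^\infty d_1\le M$, and

$$\int_0^\sigma(d-d_1)=(D(\sigma)-M)_+\le s\sigma .$$

Hence $\mathcal A(d-d_1)\le s$, which implies $(\mathcal Ad-s)_+\le\mathcal Ad_1$. By (6), the integral in (7) is at most $M$. ∎

We can now prove the main result.

**Theorem 1.** Every network of Section II has a certificate $\Phi$ with

$$\gamma_{\rm opt}\le\operatorname{gain}(\Phi)\le3\chi\gamma_{\rm opt}+1\le6\gamma_{\rm opt}.$$

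Moreover, $\Phi_i$ can be chosen with Lipschitz constant at most $8\gamma_{\rm opt}s_i$. With this terminal cost, MPC with any horizon $N\ge1$ is exponentially stabilising on $\mathbb X$ and has gain at most $6\gamma_{\rm opt}$.

*Proof.* The lower bound and the last sentence follow from Proposition 1. We prove existence in four steps.

*Step 1: the candidates.* Let $\mathcal K$ be the set of tuples $\vartheta=(\vartheta_1,\dots,\vartheta_n)$ in which $\vartheta_i$ is a probability measure on $[s_i,(4\chi\gamma+1)s_i]$ with mean at most $(3\chi\gamma+1)s_i$. This set is convex and weakly compact.

Given $\vartheta\in\mathcal K$, define $\Phi_i$ by $\Phi_i(0)=0$ and by taking its slope at $\xi$ to be the $(\xi/\bar x_i)$-quantile of $\vartheta_i$. Then $\Phi_i$ is convex and increasing, $\Phi_i(\bar x_i)/\bar x_i$ is the mean of $\vartheta_i$, and

$$\Psi_i(\beta)=\bar x_i\int(\beta-\theta)_+\,d\vartheta_i(\theta).$$

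By (2) and $\gamma\ge1$, every candidate satisfies the stated upper bounds on gain and slopes. We must find one that satisfies (4) for all price pairs. Suppose that there is none.

*Step 2: a finite obstruction.* Each inequality (4) is affine and weakly continuous in $\vartheta$. By compactness, finitely many of them already have no common solution in $\mathcal K$. Their vectors of residuals form a compact convex set that misses the nonpositive orthant. Separating the two sets gives a convex combination of these inequalities that every $\vartheta\in\mathcal K$ violates strictly.

Divide $(0,1]$ into intervals whose lengths are the weights of this combination. Let $(p(\omega),q(\omega))$ be the corresponding price pair on each interval, and zero for $\omega>1$. The zero pair contributes nothing, because $\Psi_i(s_i)=\Psi_i(0)=0$. Define $G_i$ from $p_i,q_i,s_i$ by the formula in Lemma 3. Then

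$$\sum_i\bar x_i\int G_i\,d\vartheta_i>\int_0^\infty C(p(\omega),q(\omega))\,d\omega\qquad\text{for all }\vartheta\in\mathcal K. \tag{8}$$

*Step 3: sorting.* Replace each of the $2n$ functions $p_i,q_i$, separately, by its nonincreasing rearrangement. This preserves $0\le p_i\le q_i$ and leaves every $G_i$ unchanged. For an edge $(i,j)$,

$$\int_0^\infty(p_i-q_j-r_{ij})_+\,d\omega=\int_0^\infty\big|\{p_i>\beta+r_{ij}\}\setminus\{q_j>\beta\}\big|\,d\beta .$$

Rearrangement preserves the measures of the two level sets and makes them nested. It therefore cannot increase this integral. So (8) still holds, now with nonincreasing functions.

*Step 4: averaging.* For each $\sigma>0$, $(\mathcal Ap(\sigma),\mathcal Aq(\sigma))$ is a price pair. Since $C$ is convex, $C(0,0)=0$ and the weights of $\mathcal A$ sum to less than one,

$$C(\mathcal Ap,\mathcal Aq)\le\mathcal A[C(p,q)].$$

Apply Lemma 2 to these pairs, integrate over $\sigma$ and use (6). This gives

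$$\sum_i\bar x_i\,\mathbb E\Big[s_i\big|\{\mathcal Aq_i\ge\tau s_i\}\big|-\int_0^\infty(\mathcal Aq_i-\mathcal Ap_i-s_i)_+\Big]\le\int_0^\infty C(p,q)\,d\omega . \tag{9}$$

Let $\theta_i(\tau)$ be the smallest minimiser of the continuous function $G_i$ on $[s_i,(\chi\tau+1)s_i]$. It is nondecreasing in $\tau$, hence measurable. Let $\vartheta_i$ be its distribution. Since $\tau\le4\gamma$ and $\mathbb E\tau=3\gamma$, we have $\vartheta\in\mathcal K$.

By Lemma 3, the bracket in (9) is at least $G_i(\theta_i(\tau))$. This contradicts (8). ∎

**Remark 1.** We do not claim that six is optimal, but no constant below $27/25$ is possible. Take the edges $(1,3)$, $(2,3)$, $(3,g)$ with unit capacities, $r=0$, $s=(2,1,1)^\top$ and $\bar x=(M,M,1)^\top$. Serving vertex 1 first costs $x_1^2+x_1x_2+x_2^2/2+O(s^\top x)$. Hence $\gamma_{\rm opt}\le5M/6+O(1)$ as $M\to\infty$.

For any certificate, (4) with $p=q=\beta\mathbf 1$ gives $2\Psi_1'(\beta)+\Psi_2'(\beta)\le\beta$ almost everywhere. Integrate over $[0,3M]$ and use $\Psi_i(3M)\ge3M^2-\Phi_i(M)$. This yields $2\Phi_1(M)+\Phi_2(M)\ge9M^2/2$, so $\operatorname{gain}(\Phi)\ge9M/10$.

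**Remark 2.** Conservation of the commodity is not needed. Suppose that edge $(i,j)$ multiplies its flow by $\rho_{ij}\ge0$, that commodity held at $i$ is multiplied by $\alpha_i\in[0,1]$, and that $\gamma_{\rm opt}<\infty$. Define price pairs by $q\ge0$ and $0\le p_i\le\alpha_iq_i$, and replace $q_j$ by $\rho_{ij}q_j$ in $C$ and in Step 3. Then (3) holds, sorting and averaging preserve price pairs, and the proof of Theorem 1 is otherwise unchanged.

It remains to compute a good certificate. Let $s$ and $r$ be integer, and fix an integer $L\ge\max_i s_i$. The variable $F_i(k)$ will be the part of buffer $i$ on which $\Phi_i$ has slope at most $k$. For $k=0,1,2,\dots$ we require

$$F_i(k)\le F_i(k+1),\qquad F_i(k)=0\ \ (k<s_i),\qquad F_i(k)=\bar x_i\ \ (k\ge L). \tag{10}$$

Form an auxiliary network with the node $g$ and nodes $P_{i,k},Q_{i,k}$ for $0\le k<L$:

- Node $P_{i,k}$ has supply $F_i(k+s_i)$. Node $Q_{i,k}$ can absorb up to $F_i(k)$, and $g$ can absorb any amount.
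- There are uncapacitated arcs $P_{i,k}\to Q_{i,k}$ and, for $k\ge1$, $P_{i,k}\to P_{i,k-1}$ and $Q_{i,k}\to Q_{i,k-1}$.
- For $(i,j)\in\mathcal E$ and $k\ge r_{ij}$ there is an arc $P_{i,k}\to Q_{j,k-r_{ij}}$ of capacity $\bar u_{ij}$. It ends at $g$ if $j=g$.

**Proposition 3.** Let $s$ and $r$ be integer. Consider the linear program that minimises $\Gamma$ subject to (10), to

$$\sum_{k\ge0}(\bar x_i-F_i(k))\le\Gamma s_i\bar x_i\qquad\text{for all } i,$$

and to the existence of a flow that routes all supplies in the auxiliary network. It has $O(mL)$ variables and constraints. Its value is the least gain of a certificate whose slopes are at most $L$, and an optimal solution gives such a certificate through

$$\Phi_i(\xi)=\sum_{k\ge0}(\xi-F_i(k))_+ .$$

If $L\ge8\gamma_{\rm opt}\max_i s_i$, the value is at most $6\gamma_{\rm opt}$.

*Proof.* For this $\Phi_i$ we have $\Psi_i(\beta)=\int_0^\beta F_i(\lfloor b\rfloor)\,db$ and $\Phi_i(\bar x_i)=\sum_k(\bar x_i-F_i(k))$.

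The node sets that exclude $g$ and have no outgoing uncapacitated arc are exactly

$$\{P_{i,k}\mid k<p_i\}\cup\{Q_{i,k}\mid k<q_i\},$$

where $(p,q)$ is an integer price pair with $q\le L\mathbf 1$. Such a set has supply $\sum_i\Psi_i(p_i+s_i)$, absorption $\sum_i\Psi_i(q_i)$ and outgoing capacity $C(p,q)$. By the max-flow min-cut theorem, the flow exists if and only if (4) holds for these pairs.

This implies (4) for all pairs. Truncating all prices at $L$ cannot decrease the left side of (4), since $p\le q$ and $\Psi_i$ has slope $\bar x_i$ beyond $L$. It cannot increase the right side. Next, replace each price $\beta$ by $\lfloor\beta+U\rfloor$, with one common $U$ uniform on $[0,1)$. This preserves both sides in expectation, because all breakpoints are integers.

Conversely, given a certificate with slopes at most $L$, put $F_i(k)=\Psi_i(k+1)-\Psi_i(k)$. Inequality (4) at the zero pair gives $\Psi_i(s_i)=0$, so (10) holds. The cut inequalities are instances of (4), and $\sum_k(\bar x_i-F_i(k))=L\bar x_i-\Psi_i(L)=\Phi_i(\bar x_i)$. The last claim follows from Theorem 1. ∎

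## V. Removing the Communication

We call a static feedback law *communication-free* if the flows leaving each vertex $i$ depend only on $x_i$. The linear law of [1] is of this type. We construct nonlinear ones by dividing the buffers into slots.

A *slot system* is a finite collection of slots, each with a vertex, a size and a successor. The successor of a *waiting* slot is a slot at the same vertex. The successor of a *forwarding* slot is reached along an outgoing edge, and is either a slot or $g$. We require that:

1. following successors always leads to $g$;
2. each slot is the successor of at most one slot, and is at least as large as that slot;
3. the sizes at vertex $i$ sum to $\bar x_i$, and the sizes forwarding along $(i,j)$ sum to at most $\bar u_{ij}$.

The *label* of a slot is the cost of carrying one unit from it to $g$ along successors. A waiting step at $i$ costs $s_i$, and a forwarding step costs $s_i+r_{ij}$.

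**Lemma 4.** Given a slot system, let each vertex fill its slots with $x_i$ in a fixed order of nondecreasing label, and send the content of each forwarding slot along its edge. This law is admissible and communication-free, and reaches the origin in finite time. Its cost is at most $\Phi(x)$, where $\Phi_i(x_i)$ is the sum of content times label over the slots at $i$. The function $\Phi$ is a certificate.

*Proof.* Move the content of each slot to its successor. It fits by property 2, so all capacities are respected by property 3. The total of content times label falls by exactly $\ell(x,u)$. Refilling the slots in order of label cannot increase this total. Hence $\ell(x,u)+\Phi(x+Bu)\le\Phi(x)$. Each $\Phi_i$ is convex, since its slopes are the sorted labels. Finally, the largest label in use falls by at least $\min_i s_i$ at each step. ∎

To find good slots, split each vertex $i$ into an arc $(i,i')$ of capacity $\bar x_i$ and length $s_i$. Replace each edge $(i,j)$ by an arc $(i',j)$ of capacity $\bar u_{ij}$ and length $r_{ij}$. Write $c_a$ and $l_a$ for the capacity and length of an arc $a$.

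Let $\pi\ge0$ be any function on the nodes of this graph with $\pi_g=0$. Lemma 2, applied with $q_i=\pi_i$ and $p_i=\min\{\pi_i,\pi_{i'}\}$, gives

$$\sum_{i:\,\pi_i\ge4\gamma s_i}s_i\bar x_i\le\sum_{a=(v,w)}c_a(\pi_v-\pi_w-l_a)_+ . \tag{11}$$

Let $\mathcal P_i$ be the set of simple paths from $i$ to $g$ of length at most $4\gamma s_i$. For $P\in\mathcal P_i$ write $b_P=4\gamma s_i$.

**Lemma 5.** There are weights $h_P\ge0$ such that, for every vertex $i$, arc $a$ and $b\ge0$,

$$\sum_{P\in\mathcal P_i}h_P=s_i\bar x_i,\qquad R_a(b):=\sum_{P\ni a,\ b_P\le b}h_P\le b\,c_a .$$

*Proof.* It suffices to achieve "$\ge$" in the first condition, and to impose the second at the finitely many values $b=4\gamma s_j$. Suppose that this is impossible. Farkas' lemma gives multipliers $y_i\ge0$ and $\lambda_{a,b}\ge0$ such that, with $\Lambda_a(\beta)=\sum_{b\ge\beta}\lambda_{a,b}$,

$$\sum_{a\in P}\Lambda_a(4\gamma s_i)\ge y_i\quad(P\in\mathcal P_i),\qquad \sum_iy_is_i\bar x_i>\sum_ac_a\int_0^\infty\Lambda_a . \tag{12}$$

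For a node $v$ and $\beta\ge0$, define

$$Y_v(\beta)=\inf\sum_{t=1}^k\Lambda_{a_t}(\beta-l_{a_1}-\dots-l_{a_t}).$$

The infimum is over walks $a_1,\dots,a_k$ from $v$ to $g$ of length at most $\beta$, and is $+\infty$ if there is none. In particular $Y_g=0$. Each $\Lambda_a$ is nonincreasing and has bounded support, so $Y_v$ is nonincreasing and vanishes for large $\beta$.

Every walk contains a simple path with the same ends, so (12) gives $Y_i(4\gamma s_i)\ge y_i$. Prefixing an arc $a=(v,w)$ to a walk gives

$$Y_v(\beta+l_a)\le\Lambda_a(\beta)+Y_w(\beta).$$

For $\omega\ge0$, put $\pi_v(\omega)=|\{\beta\ge0\mid Y_v(\beta)>\omega\}|$. Then $\pi_i(\omega)\ge4\gamma s_i$ whenever $\omega<y_i$. Moreover,

$$\int_0^\infty(\pi_v-\pi_w-l_a)_+\,d\omega=\big|\{(\beta,\omega)\ge0\mid Y_w(\beta)\le\omega<Y_v(\beta+l_a)\}\big|\le\int_0^\infty\Lambda_a .$$

Integrating (11) over $\omega$ now contradicts the second inequality in (12). ∎

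**Theorem 2.** Let $\kappa=\max_i s_i/\min_i s_i$.

(i) Every network of Section II has an admissible, piecewise linear, communication-free feedback law that reaches the origin in finite time and has gain at most

$$4(1+\sqrt{2\kappa})\,\gamma_{\rm opt}\le10\sqrt\kappa\,\gamma_{\rm opt}.$$

(ii) For every $\kappa\ge1$ there is a network with three vertices and this ratio of holding costs on which every admissible communication-free feedback law has gain at least $\sqrt\kappa\,\gamma_{\rm opt}/6$.

*Proof.* (i) Take the weights of Lemma 5 and put

$$T=\lceil4\gamma\sqrt{2\kappa}\,\rceil,\qquad f_P=\frac{4\gamma h_P}{Tb_P}.$$

Then $\sum_{P\in\mathcal P_i}f_P=\bar x_i/T$. Let $b_-=4\gamma\min_i s_i$ and $b_+=\kappa b_-$. Integration by parts gives

$$\sum_{P\ni a}\frac{h_P}{b_P}=\frac{R_a(b_+)}{b_+}+\int_{b_-}^{b_+}\frac{R_a(b)}{b^2}\,db\le(1+\ln\kappa)\,c_a .$$

Since $1+\ln\kappa\le\sqrt{2\kappa}$, it follows that $\sum_{P\ni a}f_P\le c_a$ for every arc.

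For each path $P$, place a forwarding slot of size $f_P$ at each of its vertices in $\mathcal V$, with successors along $P$. The forwarding slots at $i$ then have total size between $\bar x_i/T$ and $\bar x_i$. For each $P\in\mathcal P_i$, add at $i$ a chain of $T-1$ waiting slots of size $\eta_if_P$ that leads into the first forwarding slot of $P$. Some $\eta_i\in[0,1]$ makes the total size at $i$ exactly $\bar x_i$. This is a slot system.

We bound $\Phi_i(\bar x_i)$. A forwarding slot of $P$ has label at most $b_P$, so these slots contribute at most

$$\sum_{P\ni(i,i')}f_Pb_P=\frac{4\gamma}{T}R_{(i,i')}(b_+)\le\frac{16\gamma^2\kappa}{T}\,s_i\bar x_i\le2\gamma\sqrt{2\kappa}\,s_i\bar x_i .$$

The waiting slots have total size at most $(T-1)\bar x_i/T$ and mean label at most $(4\gamma+T/2)s_i$. They contribute at most

$$\big(4\gamma+(T-1)/2\big)s_i\bar x_i\le(4\gamma+2\gamma\sqrt{2\kappa})\,s_i\bar x_i .$$

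Lemma 4 and (2) give the claim.

(ii) Let $M=\lceil2\sqrt\kappa\,\rceil$, $s=(\kappa,1,1)^\top$ and $\bar x=(M,1,1)^\top$. The edges $(1,2)$, $(2,3)$, $(3,g)$ have capacity $1$, and $(2,g)$ has capacity $1/M$. The only nonzero edge cost is $r_{23}=\kappa M$.

Consider the following control. Always set $u_{3g}=x_3$. While $x_1>0$, set $u_{12}=\min\{x_1,1\}$ and $u_{23}=\min\{u_{12},x_2\}$. Afterwards, drain vertex 2 through $(2,g)$ at full rate. This is admissible, never increases $s^\top x$, and empties the network within $2M$ steps. Its total edge cost is at most $\kappa Mx_1(0)\le Ms^\top x(0)$. Hence $\gamma_{\rm opt}\le3M$.

Now take an admissible communication-free law, and let $\rho$ be the supremum of $u_{12}$ over $x_1\in[0,M]$. If $\rho\le1/\sqrt\kappa$, the cost from $Me_1$ is at least

$$\kappa\sum_{t\ge0}(M-t/\sqrt\kappa)_+\ge\kappa M\cdot M\sqrt\kappa/2.$$

If $\rho>1/\sqrt\kappa$, admissibility forces vertex 2 to send at least $\rho$ whenever it is full, because it cannot observe $x_1$. At $x=e_2$ we then have $u_{23}\ge\rho-1/M\ge1/(2\sqrt\kappa)$, at a cost of at least $M\sqrt\kappa/2$.

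In both cases the gain is at least $M\sqrt\kappa/2\ge\sqrt\kappa\,\gamma_{\rm opt}/6$. ∎

## VI. Numerical Example

We return to Example 1. The geometric program of [1] certifies the gain $6.4$, and the resulting linear law costs $111.97$ from $\bar x$.

The following slot system can be checked by hand. Every slot has size $1/4$, and $i_{[b]}$ denotes a slot at vertex $i$ with label $b$:

$$\begin{aligned}
&1_{[49]}\to1_{[39]}\to1_{[29]}\to1_{[19]}\to2_{[8]}\to3_{[2]}\to g,\\
&2_{[21]}\to2_{[16]}\to2_{[11]}\to5_{[5]}\to3_{[2]}\to g,\\
&4_{[15]}\to4_{[12]}\to4_{[9]}\to4_{[6]}\to3_{[2]}\to g,\\
&5_{[9]}\to5_{[7]}\to5_{[5]}\to3_{[2]}\to g.
\end{aligned}$$

The law of Lemma 4 is

$$u_{12}=\min\{x_1,\tfrac14\},\qquad u_{23}=\min\{x_2,\tfrac14\},\qquad u_{25}=\min\{(x_2-\tfrac14)_+,\tfrac14\},$$

$$u_{3g}=x_3,\qquad u_{43}=\min\{x_4,\tfrac14\},\qquad u_{53}=\min\{x_5,\tfrac12\},$$

with all other flows zero. The values $\Phi_i(1)$ are $34$, $14$, $2$, $10.5$ and $6.5$, so $\operatorname{gain}(\Phi)=3.5$. For comparison, $\gamma_{\rm opt}\ge2.5$, since a unit at vertex 5 costs at least $5$.

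Both this communication-free law and one-step MPC cost at most $\Phi(\bar x)=67$ from $\bar x$. The centralised MPC of [1], with horizon $16$, costs $56.5$.

The certificate also improves the guarantee for MPC without terminal conditions. By [1, Theorem 2], a bound $V_\infty(x)\le\Gamma s^\top x$ on $\mathbb X$ ensures stability for

$$N>2+\frac{\ln(\Gamma-1)}{\ln\Gamma-\ln(\Gamma-1)}.$$

Replacing $\Gamma=6.4$ by $\Gamma=3.5$ lowers the certified horizon from $12$ to $5$.

## VII. Conclusions

For capacity-constrained positive systems in incidence form, separable convex control Lyapunov functions certify the optimal gain up to a factor six, while linear ones can lose a factor proportional to the network size. One step of joint planning is enough to realise this guarantee. Without communication, the worst-case loss of static feedback is of order $\sqrt\kappa$, independently of the network size.

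Three questions remain open. The best constant in Theorem 1 lies between $27/25$ and $6$. The program in Proposition 3 grows with the numerical range of the data, and a polynomial-size version would be useful. Finally, we do not know whether communication between neighbours alone gives a universal constant for arbitrary holding costs.
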